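# A hybrid block splitting Newton method of nearly linear cost for Riccati-type and positive polynomial equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vector form, the Riccati equation of transport theory is a polynomial system $x=f(x)$ with nonnegative coefficients. We give a randomized hybrid of Newton's method and overlapping block Gauss–Seidel iteration for every such system with a finite positive minimal solution, critical or not. For a system of size $m$, it returns the minimal solution of a system whose coefficients have relative perturbations at most $\delta$, in $m\log^{O(1)}(mL/\delta)$ exact arithmetic operations. Here the coefficients are at most $2^L$, and the given and perturbed solutions are assumed to lie between $2^{-L}$ and $2^L$. No condition number enters. The main step is an entrywise accurate solver for $x=Ax+b$ with $A,b\ge0$ and $\rho(A)\le1-\delta$. It also gives the Perron root in nearly linear time, however graded the Perron vectors are. For the Riccati-type vector equation with arbitrary positive kernels, we obtain forward accuracy uniformly in the distance to the critical case.

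## 1. Introduction

Our starting point is the nonsymmetric algebraic Riccati equation of transport theory. Lu [15] reduced the computation of its minimal positive solution to the vector equation

$$u=u\circ(Pv)+e,\qquad v=v\circ(Qu)+e, \tag{1}$$

where $\circ$ is the Hadamard product, $e=(1,\dots,1)^T$, and $P,Q$ are positive scaled Cauchy matrices of order $n$.

The nonlinear block Gauss–Seidel iteration of Bai, Gao and Lu [3] costs $O(n^2)$ per step. It becomes sublinear in the critical case, where the Jacobian at the solution is singular. Newton's method takes fewer steps, but each requires a linear solve. Yu, Dong, Wen and Chen [20] combined the two methods with a double Newton step, aiming at one algorithm that is efficient in, near and far from the critical case. They proved convergence but gave no bound on the total cost. The fast methods of [5, 16] depend on the Cauchy structure.

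We ask whether this aim can be met at essentially the cost of reading the input, using only nonnegativity. The natural setting is

$$x=f(x),\qquad x\in\mathbb R^n, \tag{2}$$

where each $f_i$ is a polynomial with nonnegative coefficients. This class contains (1) with arbitrary nonnegative kernels. It also contains the equations of Markovian binary trees [18], branching processes, stochastic grammars and recursive Markov chains [10].

Esparza, Kiefer and Luttenberger [8] showed that Newton's method for (2) can need exponentially many steps to obtain one correct bit. Stewart, Etessami and Yannakakis [19] proved exponential upper bounds. For branching processes, a polynomial-time algorithm is known [9]. In general, nested critical equations can turn a relative perturbation $\delta$ of the coefficients into a change of order $\delta^{2^{-n}}$ in the solution. We therefore state the general result in terms of componentwise backward error.

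The other difficulty lies in the linear systems. Diagonally dominant systems can be solved to small normwise error in nearly linear time [6, 7]. Ahmadinejad, Jambulapati, Saberi and Sidford [1] extended this to M-matrices and Perron roots. Their cost is polynomial in the logarithm of a condition number, such as the ratio of the largest to the smallest entry of a Perron vector. That logarithm is already of order $n$ for a tridiagonal matrix with constant off-diagonals $1$ and $1/4$. Moreover, a normwise bound gives no information on the small components of a solution. Entrywise solvers of almost linear cost are known for symmetric diagonally dominant M-matrices, by work of Farfan, Ghadiri and Yang [11] building on [12].

We obtain the following results, all in exact arithmetic and with high probability.

- If $A,b\ge0$ and $\rho(A)\le1-\delta$, every component of $(I-A)^{-1}b$ can be computed to high relative accuracy in nearly linear time (Theorem 3). The cost is polylogarithmic in $1/\delta$ and in the *logarithm* of the largest entry of $A$. No symmetry, diagonal dominance or bound on the inverse is required.
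- Every system (2) with a finite positive minimal solution can be solved to componentwise backward error $\delta$ in nearly linear time (Theorem 4). The range $[2^{-L},2^L]$ of the given and perturbed solutions enters only through $\log L$, the length of a floating-point exponent for that range.
- Equation (1) with arbitrary kernels whose entries are at least $1/\kappa$ can be solved, whenever it is solvable, to relative forward error $\varepsilon$ in $n^2\log^{O(1)}(n\kappa/\varepsilon)$ operations (Theorem 10). This includes the critical case.

Several ingredients come from earlier work. The power series view of Newton's method is classical; see [17]. Decreasing thresholds, and covers built from the entries of the inverse, appear in [11, 12]. The light and heavy vertices of Section 3 and the two-level recursion of Section 5 are modelled on the negative-weight shortest path algorithm of Bernstein, Nanongkai and Wulff-Nilsen [4]. Related decompositions from distance computations appear in [2], and overlapping ones in [13, 14]. Our contribution is a splitting that controls the total weight of all walks in a nonsymmetric matrix, together with the solvers built on it.

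Section 2 reduces (2) to linear systems. Section 3 constructs the block splitting. Section 4 uses it for diagonally dominant systems, and Section 5 removes diagonal dominance. Section 6 treats forward errors.

**Notations.** Inequalities are entrywise, and $\|\cdot\|$ is the maximum norm. For an index set $S$, $A_S$ is a principal submatrix and $e_S$ is the indicator vector. We call $\tilde x$ an *$\varepsilon$-approximation* of $x\ge0$ if $(1-\varepsilon)x\le\tilde x\le x$. Throughout, $m\ge\max(n,2)$, $L\ge1$ and $0<\delta,\varepsilon,\eta\le1/2$ are given.

We count exact real arithmetic operations, comparisons and random samples. The symbol $\tilde O$ hides a fixed power of the logarithms of $m,L,1/\delta,1/\varepsilon$ and $1/\eta$. "With high probability" means with failure probability at most $m^{-c}$, for any fixed $c$. Logarithmic factors always refer to the original problem. This lets us amplify every randomized subroutine and take a union bound, so in the proofs we assume that all subroutines succeed.

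## 2. The hybrid block splitting Newton method

The *size* $m$ of (2) is $n$ plus the sum of $1+\text{degree}$ over all monomials. Thus $f$ has degree at most $m$, the Jacobian $f'$ has at most $m$ nonzero entries, and both can be evaluated in $O(m)$ operations. We assume that (2) has a finite minimal nonnegative solution $x^*>0$. For $0<t\le1$, let $x(t)$ be the minimal nonnegative solution of $x=tf(x)$.

Put
$$R(x,d)=f(x+d)-f(x)-f'(x)d.$$
This polynomial has nonnegative coefficients, and each monomial has degree at least two in $d$. Newton's method for $x=tf(x)$ starts from $x^{(0)}=0$, $r^{(0)}=tf(0)$ and reads

$$d^{(k)}=\big(I-tf'(x^{(k)})\big)^{-1}r^{(k)},\qquad x^{(k+1)}=x^{(k)}+d^{(k)},\qquad r^{(k+1)}=tR(x^{(k)},d^{(k)}). \tag{3}$$

By induction, $r^{(k)}=tf(x^{(k)})-x^{(k)}$.

**Algorithm 2.1.**

1. Set $t=1-\delta/2$. Let $N$ be the least nonnegative integer with $t^{2^N}4^L\le\delta/(8m)$. Set $\varepsilon=\frac{\delta}{8m}\big(\frac{\delta}{6m^3}\big)^N$.
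2. Perform $N$ steps of (3), replacing each $d^{(k)}$ by the $\varepsilon$-approximation given by the block iteration of Theorem 3.
3. Return the last iterate $\tilde x$.

The analysis needs two elementary lemmas.

**Lemma 1.** *The components of $x(t)$ are power series with nonnegative coefficients, convergent on $[0,1]$, and $\rho(f'(x^*))\le1$. For $0<t<1$, the exact iteration (3) is well defined, its vectors are nonnegative, and*
$$0\le x(t)-x^{(k)}\le t^{2^k}x^*.$$

*Proof.* The equation $x=tf(x)$ has a unique formal power series solution. The iterates of $tf$ from zero have nonnegative coefficients and increase coefficientwise to it. By monotone convergence, its value on $(0,1]$ is $x(t)$.

For $0<t<1$, both $x(t)$ and its derivative $\dot x(t)$ are finite and positive. Differentiation gives
$$tf'(x(t))\dot x(t)=\dot x(t)-x(t)/t<\dot x(t).$$
Hence $\rho(tf'(x(t)))<1$. Letting $t\to1$ gives $\rho(f'(x^*))\le1$.

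Now run (3) on formal series, expanding the inverse as a geometric series. All coefficients are nonnegative. By induction, $r^{(k)}$ and $d^{(k)}$ are divisible by $t^{2^k}$. Thus $\sum_jd^{(j)}$ solves the equation and equals $x(t)$. Evaluation at $t<1$ gives the numerical iterates, and
$$x(t)-x^{(k)}(t)=\sum_{j\ge k}d^{(j)}(t)\le t^{2^k}\sum_{j\ge k}d^{(j)}(1)\le t^{2^k}x^*. \qquad\square$$

For $A\ge0$, we regard the indices as vertices and give a walk $i_0,\dots,i_k$ the weight $A_{i_0i_1}\cdots A_{i_{k-1}i_k}$. If $\rho(A)<1$, the $(i,j)$ entry of $(I-A)^{-1}$ is the total weight of the walks from $i$ to $j$.

**Lemma 2.** *Let $A\ge0$ have order at most $n$ and $\rho(A)\le1-\delta$. Put $G=(I-A)^{-1}$ and $x=Gb$, where $b\ge0$. Then*
$$1\le G_{jj}\le1/\delta,\qquad \delta G_{ij}x_j\le x_i,\qquad \delta G_{ij}G_{jk}\le G_{ik},\qquad Gx\le(n/\delta)x.$$

*Proof.* The first assertion follows from $(A^k)_{jj}\le\rho(A)^k$. Let $F_{ij}$ be the total weight of the walks from $i$ that first reach $j$ at their last vertex. Then $G_{ij}=F_{ij}G_{jj}$ and $x_i\ge F_{ij}x_j$, which gives the second assertion. The third is the case $b=e_{\{k\}}$. The fourth follows by summing the second over $j$. $\square$

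The following theorem is proved in Sections 3–5.

**Theorem 3.** *Let $A\ge0$ have order $n$ and at most $m$ nonzero entries, each at most $2^L$. Suppose that $\rho(A)\le1-\delta$. For any $b\ge0$, an $\varepsilon$-approximation of $(I-A)^{-1}b$ can be computed in $\tilde O(m)$ operations, with high probability. A vector $y>0$ with $Ay\le(1-\delta/(4n))y$ is obtained at the same cost.*

It yields our main result.

**Theorem 4.** *Let (2) have size $m$ and coefficients at most $2^L$. Suppose that*
$$2^{-L}e\le x(1-\delta)\le x^*\le2^Le. \tag{4}$$
*With high probability, Algorithm 2.1 uses $m\log^{O(1)}(mL/\delta)$ operations and returns the minimal nonnegative solution $\tilde x$ of a system*
$$x_i=s_if_i(x),\qquad 1-\delta\le s_i\le1,\qquad i=1,\dots,n.$$
*In particular, $x(1-\delta)\le\tilde x\le x^*$.*

*Proof.* Tildes denote computed quantities. Put $\alpha_k=(6m^3/\delta)^k\varepsilon$. We claim that $\tilde x^{(k)}$ and $\tilde r^{(k)}$ are $\alpha_k$-approximations of $x^{(k)}$ and $r^{(k)}$ for $k\le N$. This is clear for $k=0$.

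Assume it for some $k<N$. Let $J=tf'(x^{(k)})$ and $G=(I-J)^{-1}$, and define $\tilde J,\tilde G$ from $\tilde x^{(k)}$. Then $(1-m\alpha_k)J\le\tilde J\le J$, and $\rho(J)\le1-\delta/2$ by Lemma 1. Since $GJ\le G$, Lemma 2 gives
$$0\le(G-\tilde G)r^{(k)}=\tilde G(J-\tilde J)d^{(k)}\le m\alpha_kGd^{(k)}\le\frac{2m^2\alpha_k}{\delta}d^{(k)}.$$
The errors in $\tilde r^{(k)}$ and in the linear solve each add at most $\alpha_k$. So $\tilde d^{(k)}$ is a $(6m^2\alpha_k/\delta)$-approximation of $d^{(k)}$. As $R$ has nonnegative coefficients and degree at most $m$, the claim follows for $k+1$.

We have $\alpha_N=\delta/(8m)$. Lemma 1, (4) and the choice of $N$ now give
$$\Big(1-\frac{\delta}{4m}\Big)x(t)\le\tilde x\le x(t),\qquad \Big(1-\frac\delta4\Big)\frac{x(t)}t\le f(\tilde x)\le\frac{x(t)}t.$$
Hence $s_i=\tilde x_i/f_i(\tilde x)$ satisfies $1-\delta\le s_i\le t/(1-\delta/4)<1$.

The vector $\tilde x$ is a fixed point of $g=\operatorname{diag}(s)f$, and $\rho(g'(\tilde x))<1$. If $z\le\tilde x$ is the minimal fixed point of $g$, then $0\le\tilde x-z\le g'(\tilde x)(\tilde x-z)$. This forces $z=\tilde x$. The two-sided bound follows because minimal solutions increase with the coefficients.

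Finally, $N=O(\log(mL/\delta))$ and $\log(1/\varepsilon)=O(N\log(m/\delta))$. The entries of each $\tilde J$ are at most $m2^{mL}$, so Theorem 3 gives the cost. $\square$

**Remark.** Neither irreducibility nor nonsingularity of $I-f'(x^*)$ is assumed. If $f(0)>0$, as in (1), a lower bound for (4) is supplied by $x(1-\delta)\ge f(0)/2$.

## 3. An overlapping block splitting

Consider $x=Ax+b$ on an index set $S$, with $A\ge0$ and $\rho(A)<1$. To *relax* a block $C\subseteq S$ is to set

$$x_C\leftarrow(I-A_C)^{-1}\big(b_C+A_{C,S\setminus C}\,x_{S\setminus C}\big). \tag{5}$$

This multiplies the error by a matrix $H_C\ge0$. Its $(i,j)$ entry is the total weight of the walks from $i$ to $j$ that are outside $C$ for the first time at their last vertex.

A *sweep* for a list $(C_1,\dots,C_p)$ relaxes $C_p,\dots,C_1$ in that order. Its error matrix is
$$E_A=H_{C_1}\cdots H_{C_p}.$$
For a walk, put $\tau_0=0$, and let $\tau_a$ be the first time at or after $\tau_{a-1}$ when it is outside $C_a$. The walk *completes* the list at time $\tau_p$. Then $(E_A)_{ij}$ is the total weight of the walks from $i$ to $j$ that complete the list at their last vertex. This family of walks does not depend on the weights.

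For the rest of this section, $W\ge0$ has order $n$, at most $m$ nonzero entries, and

$$We\le(1-\eta)e. \tag{6}$$

It is the transition matrix of a Markov chain that may die at each step. Thus $(E_We)_i$ is the probability that the chain started at $i$ completes the list.

Let $\mu_i$ be one plus the number of nonzero entries in row $i$ and column $i$. Write $\mu(S)=\sum_{i\in S}\mu_i$, so that $\mu(S)\le3m$, and put $G^S=(I-W_S)^{-1}$. For $0<\theta\le1$, define
$$d=\lfloor\log_{4/3}(3m)\rfloor+1,\quad q=\lceil4d/\theta\rceil,\quad K_0=(2q+1)(\lceil\log_2m\rceil+1),\quad K=K_0+2q+2.$$
We use only values with $1/\theta=\tilde O(1)$, so $K=\tilde O(1)$.

Fix $0<\xi\le1/4$. A *test* for $Z\subseteq T$ approximates $h=G^Te_Z$, or its transposed counterpart $h=(I-W_T^{\top})^{-1}e_Z$. Here $G^T$ means $(I-W_T)^{-1}$, and from now on $\top$ denotes transposition. The test returns $\tilde h$ with

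$$\tilde h\le h,\qquad \tilde h_i\ge h_i/2\quad\text{whenever }h_i\ge\xi^K. \tag{7}$$

**Lemma 5.** *Suppose that tests of both kinds on each $T\subseteq S$ cost $\tilde O(\mu(T))$. In $\tilde O(\mu(S))$ operations, with high probability, one can find a list of nonempty blocks $C_1,\dots,C_p$ covering $S$ such that*

(i) $\sum_a\mu(C_a)\le(1+\theta)\mu(S)$;

(ii) $G^S_{ij}\ge\eta\xi^{2K}$ *whenever $i,j$ lie in a common block;*

(iii) $\|E_{W_S}\|\le6m^2\xi/\eta$.

*Proof.* We start with the list $(S)$ and repeatedly replace a member $T$ by smaller sets.

*Cuts.* Call an ordered pair $(U,V)$ with $U\cup V=T$ a *cut* if

$$G^T_{ij}\le\xi/\eta\qquad(i\in T\setminus U,\ j\in T\setminus V). \tag{8}$$

A test gives increasing sets $Y_k=\{i\in T:\tilde h_i\ge\xi^k\}$. For $k\le K-2$, (7) shows that $h\ge\xi^k$ on $Y_k$ and $h<\xi^{k+1}$ outside $Y_{k+2}$.

For a test of the first kind, Lemma 2 gives $\eta G^T_{ij}h_j\le h_i$. Hence $(Y_{k+2},T\setminus Y_k)$ is a cut. For a transposed test it gives $\eta h_iG^T_{ij}\le h_j$, and $(T\setminus Y_k,Y_{k+2})$ is a cut.

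In both cases the overlap is $Y_{k+2}\setminus Y_k$. Write $\nu=\mu/\mu(T)$. If $k_0+2q\le K$, the overlaps for $k=k_0,k_0+2,\dots,k_0+2q-2$ are disjoint, so one has $\nu$-measure at most $1/q$. We call the corresponding pair a *thin cut beyond $k_0$*.

*Light vertices.* For $v\in T$, put
$$\mathrm{In}(v,k)=\{u:G^T_{uv}\ge\xi^k\},\qquad \mathrm{Out}(v,k)=\{u:G^T_{vu}\ge\xi^k\}.$$
Draw $\tilde O(1)$ independent vertices $u$ from $\nu$, and perform both tests with $Z=\{u\}$. Call $v$ *in-light* if the computed value of $G^T_{uv}$ is at least $\xi^{K_0+1}$ for fewer than two thirds of the samples.

By (7), this fraction lies between the fractions of samples in $\mathrm{In}(v,K_0)$ and $\mathrm{In}(v,K_0+1)$. Hoeffding's inequality therefore gives, simultaneously for all $v$,
$$v\text{ in-light}\ \Rightarrow\ \nu(\mathrm{In}(v,K_0))<\tfrac34,\qquad v\text{ not in-light}\ \Rightarrow\ \nu(\mathrm{In}(v,K_0+1))\ge\tfrac12.$$
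Define *out-light* vertices in the same way.

*Case 1: some vertex $v$ is neither in-light nor out-light.* Perform both tests with $Z=\{v\}$, and take thin cuts beyond $K_0+2$. The first test gives $(U,V)$ with $U\subseteq\mathrm{In}(v,K)$ and $\nu(V)\le1/2$. The transposed test gives $(U',V')$ with $\nu(U')\le1/2$ and $V'\subseteq\mathrm{Out}(v,K)$. Replace $T$ by
$$(U\cap U',\ U\cap V',\ V).$$
These are two successive cuts, because $G^U\le G^T$ on $U$. Declare the middle set final. For $i,j$ in that set, Lemma 2 gives
$$G^S_{ij}\ge G^T_{ij}\ge\eta G^T_{iv}G^T_{vj}\ge\eta\xi^{2K}.$$

*Case 2: every vertex is in-light or out-light.* One of the two classes, call it $Z$, has $\nu(Z)\ge1/2$. Suppose it is the in-light class; for the other class use transposed tests. We maintain a tested set $Z$ and an integer $k$ with $\nu(Y_k)\ge3/8$. Initially $k=1$ works, since $h\ge1$ on $Z$.

If $\nu(Y_{k+2q})<3/4$, replace $T$ by a thin cut beyond $k$. Both of its sets have measure at most $3/4$.

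Otherwise split $Z$ into two parts of nearly equal cardinality and test both. Their exact vectors sum to $h$. One of them is therefore at least $\xi^{k+2q}/2$ on a set of measure at least $3/8$. By (7), the test for that part has $\nu(Y_{k+2q+1})\ge3/8$. Continue with a part that has this property, replacing $k$ by $k+2q+1$.

There are at most $\lceil\log_2m\rceil$ halvings, so $k+2q\le K_0$ throughout. If $Z=\{v\}$, then $Y_{k+2q}\subseteq\mathrm{In}(v,K_0)$ has measure less than $3/4$. Thus a cut is always found.

*Size and cost.* Discard empty sets and treat all nonfinal sets in rounds. Each new nonfinal set has at most $3/4$ of the weight of its parent, so there are at most $d$ rounds. Each round multiplies the total weight by at most $1+2/q$, and $(1+2/q)^d\le1+\theta$. This proves (i). Each set needs $\tilde O(1)$ tests, which gives the cost. Every final block arises in Case 1, which proves (ii).

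*The error matrix.* For a set $T$ in the construction, let $\pi(T)$ be the largest probability, over starting points in $T$, that the chain completes the sublist descended from $T$ without leaving $T$. For a final block, $\pi(T)=0$.

Suppose that $T$ was cut into $(U,V)$. A trajectory counted by $\pi(T)$ does at least one of the following:

- It completes the sublist of $U$ without leaving $U$.
- After completing that sublist, it completes the sublist of $V$ without leaving $V$.
- It visits $T\setminus U$ and afterwards $T\setminus V$.

The strong Markov property and (8) give
$$\pi(T)\le\pi(U)+\pi(V)+m\xi/\eta.$$
A cut with an empty member leaves the list unchanged. There are $p-1\le6m$ other cuts, by (i). This proves (iii). $\square$

## 4. Block iteration for diagonally dominant systems

We use the following result of Cohen et al., namely [6, Theorem 42] combined with the Eulerian solver of [7]. Let $M$ be nonsingular and diagonally dominant by rows or by columns, with $m$ nonzero entries. Let $\kappa$ bound the condition numbers of $M$ and of its diagonal. Then a vector $y$ with $\|My-b\|_2\le\zeta\|b\|_2$ can be computed with high probability in $m\log^{O(1)}(m\kappa/\zeta)$ operations. The residual can be checked, so repetition reduces the failure probability.

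**Lemma 6.** *Let $W$ satisfy (6), and let $G=(I-W)^{-1}$, $b\ge0$ and $0<\zeta<1$. In $m\log^{O(1)}(m/(\eta\zeta))$ operations, with high probability, one can approximate $Gb$ and $G^{\top}b$ with error at most $\zeta\|b\|$. The approximation $y$ of $Gb$ can be chosen with $0\le y\le Wy+b$.*

*Proof.* We have $\|G\|\le1/\eta$, and the diagonal of $I-W$ lies in $[\eta,1]$. The quoted result gives the first assertion.

Put $\beta=\zeta\|b\|/2$ and compute $y^0$ with $\|b-(I-W)y^0\|\le\eta\beta$. Then $y^1=y^0-\beta e$ satisfies $y^1\le Wy^1+b$ and $0\le Gb-y^1\le2\beta e$. Take $y=\max(y^1,0)$. $\square$

To obtain entrywise accuracy, apply Lemma 5 to the whole index set with $\theta=1$ and $\xi=\eta^2/(24m^2)$. For a test, compute $h$ with absolute error at most $\xi^K/4$ and subtract $\xi^K/4$ from every entry. This gives (7) at the required cost, since $K\log(1/\xi)=\tilde O(1)$.

We obtain $p\le6m$ blocks with $\|E_W\|\le\eta/4$. By Lemmas 2 and 5(ii), the solution $x=Gb$ satisfies

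$$x_i\ge\omega x_j\quad\text{for }i,j\text{ in a common block},\qquad \omega=\eta^2\xi^{2K}. \tag{9}$$

Thus the values in a block span only $\tilde O(1)$ binary orders of magnitude. The next algorithm works on each block only at those orders. Put
$$N_0=\left\lceil\log_2\frac{16p^2n}{\varepsilon\eta^3\omega}\right\rceil=\tilde O(1).$$

**Algorithm 4.1.**

1. Set $\tilde x=0$ and $r=b$. Initially no vertex is finished.
2. While $r\ne0$, make a pass as follows. Set $\beta=\|r\|$ and $\tau=\eta\beta/(4p)$. Go through $C=C_p,\dots,C_1$. Skip $C$ if $\|r_C\|<\tau$, and otherwise do the following.
   - Use Lemma 6 to find $y\ge0$, supported on $C$, with $y_C\le W_Cy_C+r_C$ and $\|G^Cr_C-y_C\|\le\tau/\eta$.
   - Set $\tilde x\leftarrow\tilde x+y$ and $r\leftarrow r-(I-W)y$.
   - If this was the $N_0$-th solve on this block, declare its vertices finished.
   - Set $r_i=0$ at all finished vertices.
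3. Return $\tilde x$.

**Theorem 7.** *Let $W\ge0$ have order $n$ and at most $m$ nonzero entries, and suppose that (6) holds. For any $b\ge0$, Algorithm 4.1 computes an $\varepsilon$-approximation of $(I-W)^{-1}b$ in $\tilde O(m)$ operations, with high probability. The same accuracy and cost can be achieved for $(I-W^{\top})^{-1}b$.*

*Proof.* Let $s$ be the sum of the residuals discarded at finished vertices. At every stage,

$$x=\tilde x+G(r+s),\qquad \tilde x,r,s\ge0. \tag{10}$$

*Progress in one pass.* The vector $z=Gr$ never increases, so $r\le z\le(\beta/\eta)e$ throughout the pass. In particular, $\zeta=\eta/(4p)$ suffices in Lemma 6.

An exact solve on $C$ would replace $z$ by $H_Cz$. Whether $C$ is skipped or solved approximately, the new vector is at most $H_Cz+(\tau/\eta)e$. Each $H_C$ has row sums at most one. At the end of the pass, therefore,
$$\|r\|\le\|z\|\le\|E_W\|\frac\beta\eta+\frac{p\tau}\eta\le\frac\beta2.$$

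Every pass contains a solve, because the blocks cover all vertices. No block is solved more than $N_0$ times. Hence the algorithm stops.

*Accuracy.* Suppose that $i$ becomes finished through a block $C$. Let $\beta_0$ be the value of $\beta$ when $C$ was first solved. At that time some residual in $C$ was at least $\eta\beta_0/(4p)$. Since $x\ge r$ by (10), inequality (9) gives
$$x_i\ge\frac{\omega\eta\beta_0}{4p}.$$

When $i$ becomes finished, $\beta\le2^{1-N_0}\beta_0$. In that pass and in each later one, at most $p$ amounts are discarded at $i$, each at most $\beta/\eta$. Summing the geometric series gives
$$s_i\le\frac p\eta\,2^{2-N_0}\beta_0\le\frac{\varepsilon\eta}{n}x_i.$$
At termination, (10) and Lemma 2 give $0\le x-\tilde x=Gs\le\varepsilon x$.

*Cost.* The solves cost $N_0\sum_a\tilde O(\mu(C_a))=\tilde O(m)$. A solve on $C$ changes at most $\mu(C)$ residuals, and only those need to be examined for discarding.

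Skipped blocks need not be scanned. Keep the residuals in a heap, and store for each vertex the sorted list of its blocks. At the start of a pass, extract the vertices with $r_i\ge\tau$. Keep all vertices currently at or above this threshold in a second heap, keyed by their next block in the pass. Update both heaps whenever a residual changes.

The residual of an unfinished vertex can decrease only in a solve on a block containing it. So each vertex extracted at the start lies in a block solved during that pass. All heap operations can therefore be charged to the solves, with logarithmic overhead.

*The transposed system.* Compute $v$ with $\|v-G^{\top}e\|\le1/(2n)$ by Lemma 6. Then $e/2\le v\le(2n/\eta)e$ and $(I-W^{\top})v\ge e/2$. Consequently $\operatorname{diag}(v)^{-1}W^{\top}\operatorname{diag}(v)$ has row sums at most $1-\eta/(4n)$. Apply the first part to this matrix. Diagonal scaling preserves entrywise relative errors. $\square$

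## 5. Removing diagonal dominance

Let $A$ be as in Theorem 3, and put
$$A_+=(1+\delta/2)A,\qquad \eta=\delta/(4n).$$
Then $\rho(A_+)\le1-\delta/2$. A *scaling vector* for $B\ge0$ is a vector $y>0$ with $By\le(1-\eta)y$. Given one, Theorem 7 applied to $\operatorname{diag}(y)^{-1}B\operatorname{diag}(y)$ solves systems with $I-B$ entrywise.

Conversely, two entrywise solves produce a scaling vector. Suppose that $B$ has order at most $n$ and $\rho(B)\le1-\delta/2$. Put

$$x=(I-B)^{-1}e,\qquad y=(I-B)^{-1}x. \tag{11}$$

Lemma 2 gives $x\ge2\eta y$, so $By=y-x\le(1-2\eta)y$. Every $\eta$-approximation of $y$ is then a scaling vector. It suffices to perform both solves in (11) with relative error $\eta/2$.

We alternate these two implications on smaller and smaller blocks.

**Lemma 8.** *Let $\sigma\ge1$, $B=A_+/\sigma$ and $W=A_+/\sigma^2$. Given a scaling vector for $W$, one can compute a scaling vector for $B$ in $\tilde O(m)$ operations, with high probability. Here $\tilde O$ also hides a fixed power of $\log\log(4\sigma)$.*

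*Proof.* Apply the same diagonal similarity to all three matrices, so that $W$ satisfies (6). Put $G_+=(I-A_+)^{-1}$. Call a set $S$ *$\Delta$-bounded* if $(G_+)_{ij}\le2^\Delta$ for all $i,j\in S$.

The rows of $I-A_+$ have absolute sums at most $2\sigma^2$, and $|\det(I-A_+)|\ge(\delta/2)^n$. By Cramer's rule, the whole index set is $\Delta_1$-bounded for a power of two $\Delta_1\ge2$ with $\Delta_1=O(n\log(4\sigma/\delta))$. Take $\theta=1/\log_2\Delta_1$ in Section 3, which fixes $K$, and put
$$\Delta_0=16K\log_2(12m^2/\eta)=\tilde O(1).$$

We construct a scaling vector for $B_S$ on any $\Delta$-bounded set $S$, by recursion on $\Delta$. By (11), it suffices to compute $(\eta/2)$-approximations of $x=(I-B_S)^{-1}b$ for $e/2\le b\le n2^\Delta e$. For such $b$,

$$e/2\le x\le(I-(A_+)_S)^{-1}b\le n^24^\Delta e. \tag{12}$$

We allow an absolute truncation error $\eta/8$, which is a relative error at most $\eta/4$. A further relative error $\eta/4$ is allowed for the inner solves.

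*Case 1: $\Delta\le\Delta_0$.* Put $F=G^S(B_S-W_S)\ge0$. Since $A_+-W=(\sigma+1)(B-W)$, expansion of the inverses gives
$$x=\sum_{k\ge0}F^kG^Sb,\qquad (I-(A_+)_S)^{-1}b=\sum_{k\ge0}(\sigma+1)^kF^kG^Sb.$$
By (12), the $k$-th term of the first series is at most $2^{-k}n^24^\Delta e$. Hence $O(\Delta_0)$ terms suffice. We compute them successively by Theorem 7. All terms are nonnegative, so the relative errors of the solves at most add. The cost is $\tilde O(\mu(S))$.

*Case 2: $\Delta>\Delta_0$.* Apply Lemma 5 to $W_S$ with $\xi=2^{-\lfloor\Delta/(8K)\rfloor}$. Theorem 7, with $\varepsilon=1/2$, supplies the tests at a cost independent of $\xi$. By the choice of $\Delta_0$,

$$\|E_{W_S}\|\le\frac{12m^2}{\eta}\,2^{-\Delta/(8K)}\le2^{-\Delta/(16K)}. \tag{13}$$

Let $i,j$ lie in a common block. Lemma 5(ii) gives $(G_+)_{ji}\ge G^S_{ji}\ge\eta2^{-\Delta/4}$. Lemma 2 gives $(G_+)_{ij}(G_+)_{ji}\le4/\delta^2$. Therefore
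$$(G_+)_{ij}\le\frac{4}{\delta^2\eta}\,2^{\Delta/4}\le\eta^{-3}2^{\Delta/4}\le2^{\Delta/2}.$$
Every block $C$ is thus $(\Delta/2)$-bounded. Compute a scaling vector for each $B_C$ recursively. This is done once per block. Afterwards, Theorem 7 performs any relaxation (5) for $B_S$ entrywise in $\tilde O(\mu(C))$ operations.

Starting from zero, perform $k=128K$ sweeps for $B_S$. With exact relaxations the error is $E_{B_S}^kx$. The entry $(E_{B_S}^ke)_i$ sums the $B$-weights of the walks from $i$ that complete the $k$-fold repeated list at their last vertex. Each such walk is counted once.

The $B$-weight of a walk is the geometric mean of its $W$-weight and its $A_+$-weight. The total $A_+$-weight of all walks from $i$ within $S$ is at most $n2^\Delta$. The Cauchy–Schwarz inequality and (13) give
$$(E_{B_S}^ke)_i\le\big(\|E_{W_S}\|^k\,n2^\Delta\big)^{1/2}\le n^{1/2}2^{-7\Delta/2}.$$
By (12), the error is at most $n^{5/2}2^{-3\Delta/2}\le\eta/8$.

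Each relaxation is a nonnegative linear map of the current iterate and $b$. If all $kp$ relaxations are computed as $\eta/(4kp)$-approximations, the result is an $(\eta/4)$-approximation of the exact iterate. This gives the required accuracy.

*Total cost.* Apart from recursive calls, the work on $S$ is $\tilde O(\mu(S))$. The recursion has depth at most $\log_2\Delta_1=1/\theta$. By Lemma 5(i), the total weight at any depth is at most $3m(1+\theta)^{1/\theta}\le9m$. Summing over the depths proves the lemma. $\square$

*Proof of Theorem 3.* Put $\sigma_j=(1+\delta/2)^{2^j}$ and $B_j=A_+/\sigma_j$, so that $B_0=A$. Let $J$ be the least index with $B_Je\le e/2$. Then
$$J=O\big(\log((L+\log n)/\delta)\big),\qquad \log\sigma_j=O(L+\log n)\quad(j\le J).$$
The vector $e$ is a scaling vector for $B_J$. Since $B_{j+1}=A_+/\sigma_j^2$, Lemma 8 gives scaling vectors for $B_{J-1},\dots,B_0$ in turn. The last one is the required $y$. One more application of Theorem 7 solves the system. $\square$

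The following consequence removes the dependence on the Perron vectors from the bound for the Perron root in [1].

**Corollary 9.** *Let $A\ge0$ have order $n$, $\rho(A)>0$, and at most $m$ nonzero entries, all in $[2^{-L},2^L]$. In $m\log^{O(1)}(mL/\delta)$ operations, with high probability, one can find $\lambda$ and $y>0$ such that*
$$Ay\le\lambda y,\qquad \rho(A)\le\lambda\le(1+\delta)\rho(A).$$

*Proof.* We have $2^{-L}\le\rho(A)\le n2^L$. For a trial value $\lambda$, run Theorem 3 on $A/\lambda$ with gap parameter $\delta/4$. Stop if the computation breaks down or exceeds its operation bound. Accept only if it returns $y>0$ with $Ay\le\lambda y$.

Acceptance implies $\rho(A)\le\lambda$. If $\rho(A)\le(1-\delta/4)\lambda$, the trial is accepted with high probability. Bisect on a geometric grid of ratio $1+\delta/8$ covering $[2^{-L-1},2n2^L]$. After $O(\log(mL/\delta))$ trials, we have an accepted value whose predecessor was rejected. It satisfies
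$$\lambda\le\frac{1+\delta/8}{1-\delta/4}\,\rho(A)\le(1+\delta)\rho(A). \qquad\square$$

## 6. Forward errors in and near the critical case

The cost in Theorem 4 is polylogarithmic in $1/\delta$. A Lipschitz or square-root perturbation bound therefore gives forward accuracy at nearly linear cost.

**Theorem 10.** *The following bounds hold with high probability.*

(i) *Let (2) have size $m$, coefficients at most $2^L$, and $2^{-L}e\le x^*\le2^Le$. Suppose that $\rho(f'(x^*))<1$ and that a number $\gamma$ with $(I-f'(x^*))^{-1}x^*\le\gamma x^*$ is given. Then an $\varepsilon$-approximation of $x^*$ can be computed in $m\log^{O(1)}(mL\gamma/\varepsilon)$ operations.*

(ii) *Let $P,Q$ be arbitrary $n\times n$ matrices with entries at least $1/\kappa$, where $\kappa\ge2$. Suppose that (1) has a nonnegative solution. Then an $\varepsilon$-approximation of its minimal solution can be computed in $n^2\log^{O(1)}(n\kappa/\varepsilon)$ operations, whether or not the equation is critical.*

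*Proof.* (i) Differentiating $x=tf(x)$ and letting $t\to1$ gives
$$\dot x(1)=(I-f'(x^*))^{-1}x^*\le\gamma x^*.$$
By Lemma 1, $x_i(t)/x_i^*$ is a probability generating function, and its mean is at most $\gamma$. Jensen's inequality gives $x(t)\ge t^\gamma x^*$. Since $\gamma\ge1$, the choice $\delta=\varepsilon/\gamma$ gives $x(1-\delta)\ge(1-\varepsilon)x^*$. Apply Theorem 4 with $L+1$ in place of $L$.

(ii) Write $x^*=(u^*,v^*)$. Equation (1) gives $x^*\ge e$, $Pv^*<e$ and $Qu^*<e$. Hence $x^*\le\kappa e$, and all coefficients are at most one. For $t=1-\delta$ we also have $x(t)\ge e/2$. Thus (4) holds with $L=\log_2\kappa$.

Put $J=f'(x^*)$ and $d=x^*-x(t)=(d_u,d_v)\ge0$. Expanding $f(x^*-d)=x(t)/t$ gives

$$\begin{pmatrix}d_u\circ Pd_v\\ d_v\circ Qd_u\end{pmatrix}+(I-J)d=\Big(\frac1t-1\Big)x(t)\le2\delta\kappa e. \tag{14}$$

Let $w\ge0$ be a left Perron vector of $J$ with $\|w\|=1$. By Lemma 1, $J^{\top}w\le w$. The off-diagonal blocks of $J$ are $\operatorname{diag}(u^*)P$ and $\operatorname{diag}(v^*)Q$, and their entries are at least $1/\kappa$. Two applications of $J^{\top}w\le w$ therefore give $w\ge\kappa^{-2}e$.

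Multiply (14) by $w^{\top}$ and drop the nonnegative term $w^{\top}(I-J)d$. This yields
$$\kappa^{-3}\|d_u\|\,\|d_v\|\le4n\kappa\delta.$$
Moreover, $d\ge f(x^*)-f(x(t))$, so $d_u\ge u^*\circ Pd_v$ and $d_v\ge v^*\circ Qd_u$. Hence $\|d_u\|$ and $\|d_v\|$ are within a factor $\kappa$ of each other. It follows that
$$\|d\|^2\le4n\kappa^5\delta.$$
Take $\delta=\varepsilon^2/(4n\kappa^5)$ in Theorem 4. Since $x^*\ge e$ and $m=O(n^2)$, the assertion follows. $\square$

**Remark.** For the Cauchy kernels of transport theory, comparable costs were already available [5, 16]. Part (ii) shows that this cost, up to logarithms, does not depend on the Cauchy structure. In part (ii) the solution has only polynomial range in $\kappa$. The full strength of Theorem 3 is needed for general sparse systems, whose solutions can vary exponentially from one component to another.

## 7. Conclusion

Positive polynomial systems satisfying the range assumption (4) can be solved to small componentwise backward error in nearly linear time, uniformly through the critical case. A slight damping limits the number of Newton steps to a logarithm. An overlapping block iteration then performs each step with relative accuracy in every component, without a bound on the condition number. Forward accuracy follows in the two settings of Theorem 10.

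These are operation counts for a randomized algorithm in exact arithmetic. The logarithmic powers have not been optimized, and we have given neither a rounding error analysis nor numerical experiments.
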